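# Averagedness of Bregman K-Mappings in Reflexive Banach Spaces: A Symmetry Criterion and the Worst Exponent for Separable Functions

Claude

*Autonomous unpublished manuscript*

The Bregman K-mapping of Ali and Harbau is a product of $N$ projected dual averages. It does not increase Bregman distances to common fixed points when its generators do not. We determine when this can be improved to Bregman averagedness with a constant $\kappa<1$ independent of the domain and the generators. For a Legendre function $f$ satisfying their hypotheses, in dimension at least two, such a constant exists if and only if the symmetry coefficient $\sigma$ of the Bregman distance is positive. In that case, for equal parameters, the best gap $1-\kappa$ decays polynomially in $N$, with exponent between $1$ and $\log_2(6/\sigma)$. The exponent is $1$ for the squared Hilbert norm, but every real exponent $\gamma\ge1$ occurs for some $f$ on the plane. Among coordinatewise separable functions with symmetry coefficient at least $\sigma$, the worst exponent is $\log(1/\sigma)/\log(3+2\sqrt2)+O(1)$.

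## 1. Introduction

Let $E$ be a real reflexive Banach space with $\dim E\ge2$ and dual $E^*$. We call $f:E\to\mathbb R$ *admissible* if it is a strongly coercive Legendre function which is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets. These are the hypotheses of [1, Theorem 21]. The conjugate $f^*$ is then finite and Fréchet differentiable, and $\nabla f$ is a homeomorphism onto $E^*$ with inverse $\nabla f^*$. We abbreviate $x^*=\nabla f(x)$. The Bregman distance is

$$D_f(p,x)=f(p)-f(x)-\langle x^*,p-x\rangle=f(p)-\langle x^*,p\rangle+f^*(x^*).\tag{1}$$

For a nonempty closed convex set $C$, the Bregman projection $P_C^fx$ is the minimiser of $D_f(\cdot,x)$ over $C$.

A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is *Bregman quasiasymptotically nonexpansive* if, for some nonnegative sequence $v_n\to0$,

$$D_f(p,T^nx)\le(1+v_n)D_f(p,x)\quad\forall x\in C,\ p\in F(T),\ n\ge1.\tag{2}$$

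It is *Bregman quasi nonexpansive* if one can take $v_n=0$.

Kangtunyakarn and Suantai [2] introduced the K-mapping of a finite family of nonexpansive mappings. In 2016 Ali and Harbau [1] gave a Bregman version. For $T_1,\dots,T_N:C\to C$ and $\alpha_1,\dots,\alpha_N\in(0,1)$, it is defined by

$$\begin{aligned}&x_0=x,\qquad w_i=\nabla f^*\big((1-\alpha_i)\nabla f(x_{i-1})+\alpha_i\nabla f(T_i^nx_{i-1})\big),\\&x_i=P_C^fw_i\quad(1\le i\le N),\qquad K_nx=x_N.\end{aligned}\tag{3}$$

If $T_i$ satisfies (2) with constants $v_{n,i}$ and $p\in\mathcal F=\bigcap_iF(T_i)$, then [1, Lemma 20(i)] gives

$$D_f(p,K_nx)\le(1+t_n)D_f(p,x),\qquad 1+t_n=\prod_{i=1}^N(1+\alpha_iv_{n,i}).\tag{4}$$

Their algorithm uses the resulting estimate for the point $y$ with $y^*=\beta x^*+(1-\beta)(K_nx)^*$, where $\beta\in(0,1)$.

Classical K-mappings have a stronger property. They are $\kappa$-averaged, that is, of the form $(1-\kappa)I+\kappa R$ with $R$ nonexpansive and $\kappa<1$. This permits extrapolation down to $\beta=1-1/\kappa$. When all parameters equal $\alpha$, one can take

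$$1-\kappa=\frac{1-\alpha}{1+(N-1)\alpha}\ \text{ in Hilbert spaces},\qquad 1-\kappa=(1-\alpha)^N\ \text{ in Banach spaces}.\tag{5}$$

The first constant comes from Ogura and Yamada [3]; see also [4]. Huang et al. [5] proved it tight for two factors. For the second, see Bërdëllima and Steidl [6, Proposition 3.5], who also obtain polynomial dependence on $N$ for a weaker property in $r$-uniformly convex spaces. In the Bregman setting, strong nonexpansiveness is a qualitative substitute for averagedness (see, e.g., [7]). We know of no earlier averagedness constant or lower bound for (3).

In this paper we determine how far (4) can be improved in this direction. The answer depends on the *symmetry coefficient* of Bauschke et al. [8] (see also [9]),

$$\sigma(f)=\inf_{x\ne y}\frac{D_f(x,y)}{D_f(y,x)}\in[0,1].\tag{6}$$

It can vanish for admissible $f$. For example, $f(x)=\exp(\|x\|^2)$ on a Hilbert space has $D_f(x,0)/D_f(0,x)\to0$ as $\|x\|\to\infty$.

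Neither formula in (5) extends to all admissible $f$. If $\sigma(f)=0$, there is no uniform constant $\kappa<1$, even for $N=1$. If $\sigma(f)>0$, the gap $1-\kappa$ is polynomial in $1/N$, but the degree can be any real number at least one. For separable $f$ we find the worst degree as a function of $\sigma(f)$, up to an absolute additive constant.

## 2. Preliminaries

From now on $f$ is admissible and $n\ge1$ is fixed. Our bounds on $\kappa$ hold for every $n$.

**Definition 1.** Let $\kappa\in(0,1]$, and define $R:C\to E$ by

$$\nabla f(K_nx)=(1-\kappa)\nabla f(x)+\kappa\nabla f(Rx).\tag{7}$$

We say that $K_n$ is *Bregman $\kappa$-averaged* if $D_f(p,Rx)\le D_f(p,x)$ for all $x\in C$ and $p\in\mathcal F$.

Let $\kappa_f(\alpha_1,\dots,\alpha_N)$ be the infimum of those $\kappa$ for which this holds for every nonempty bounded closed convex $C$ and all continuous Bregman quasi nonexpansive $T_i:C\to C$ with $\mathcal F\neq\emptyset$. By (4), $\kappa=1$ always qualifies.

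**Definition 2.** Fix $\alpha\in(0,1)$ and write $\kappa_f(N)=\kappa_f(\alpha,\dots,\alpha)$, with $N$ entries. If $\kappa_f(N)<1$ for all $N$, the *exponent* of $f$ is

$$\gamma(f)=\limsup_{N\to\infty}\frac{-\log(1-\kappa_f(N))}{\log N}.\tag{8}$$

Our bounds on $\gamma(f)$ hold for every $\alpha$. We call $f$ *separable* if $f(\sum_kt_ke_k)=\sum_k\varphi_k(t_k)$ for some finite or Schauder basis $(e_k)$ of $E$ and some functions $\varphi_k:\mathbb R\to\mathbb R$.

We use the following known results.

**Lemma 3** (see [10]). *For $u\in C$, one has $u=P_C^fw$ if and only if $\langle w^*-u^*,p-u\rangle\le0$ for all $p\in C$. In that case $D_f(p,u)+D_f(u,w)\le D_f(p,w)$ for all $p\in C$.*

**Lemma 4** (see [11, Theorems 7.6, 7.17, 12.35] and [12, Théorème 2.2]). *Let $G_j:\mathbb R^2\to[0,\infty)$ be differentiable convex functions, uniformly bounded on some disc. Some subsequence epi-converges to a proper lower semicontinuous convex function $G$. Along this subsequence:*

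(i) *$G(\zeta)\le\liminf G_j(\zeta_j)$ whenever $\zeta_j\to\zeta$, and $G_j(\zeta_j)\to G(\zeta)$ for some such sequence;*

(ii) *$G_j\to G$ uniformly on compact subsets of $\operatorname{int}\operatorname{dom}G$;*

(iii) *if $x\in\partial G(\xi)$, there are $\xi_j\to\xi$ with $\nabla G_j(\xi_j)\to x$.*

*Moreover, as $\lambda\downarrow0$, $(I+\lambda\partial G)^{-1}$ converges pointwise to the metric projection onto $\overline{\operatorname{dom}G}$.*

Put $S(x,y)=D_f(x,y)+D_f(y,x)=\langle x^*-y^*,x-y\rangle$. By (6), $D_f\ge\sigma(f)S/2$.

For $x,u\in E$ and $\kappa\in(0,1]$, define $z$ by $u^*=(1-\kappa)x^*+\kappa z^*$, and set

$$J_\kappa(x,u)=(1-\kappa)f^*(x^*)+\kappa f^*(z^*)-f^*(u^*).$$

By (1),

$$J_\kappa(x,u)=(1-\kappa)D_f(p,x)+\kappa D_f(p,z)-D_f(p,u)\quad\forall p\in E.\tag{9}$$

Hence $K_n$ is Bregman $\kappa$-averaged if and only if

$$J_\kappa(x,K_nx)\le D_f(p,x)-D_f(p,K_nx)\quad\forall x\in C,\ p\in\mathcal F.\tag{10}$$

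Taking $p=u$ in (9) gives

$$J_\kappa(x,u)=(1-\kappa)D_f(u,x)+\kappa D_f(u,z).\tag{11}$$

Estimates like the next two are familiar from the engulfing property in Monge–Ampère theory [13, 14]. We prove them with the constants we need.

**Lemma 5.** *If $\sigma=\sigma(f)>0$, then for all $x,y,u\in E$ and $\kappa\in(0,1]$,*

$$J_\kappa(x,u)\le(\kappa^{-1/\sigma}-1)D_f(x,u),\tag{12}$$

$$S(x,y)\le\frac6\sigma\big(S(x,u)+S(u,y)\big).\tag{13}$$

*Proof.* For (12), assume $x\ne u$. Define $x_t$ by $x_t^*=x^*+t(u^*-x^*)$ and put $h(t)=D_f(x,x_t)$. For $t>0$,

$$th'(t)=S(x,x_t)\le(1+1/\sigma)h(t).$$

Thus $h(1/\kappa)\le\kappa^{-1-1/\sigma}h(1)$. By (9) with $p=x$, we have $J_\kappa(x,u)=\kappa h(1/\kappa)-h(1)$, and (12) follows.

Now take $\kappa=1/(1+\sigma)$, so that $\kappa^{-1/\sigma}-1<2$ and $1-\kappa\ge\sigma/2$. By (12), and (9) with $p=y$,

$$\tfrac\sigma2D_f(y,x)\le2D_f(x,u)+D_f(y,u).$$

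Interchanging $x$ and $y$ and adding gives (13). □

**Lemma 6.** *If $D_f(p,y)<D_f(p,x)$, there is a Lipschitz Bregman quasi nonexpansive mapping $T:E\to\operatorname{co}\{p,x,y\}$ with $F(T)=\{p\}$ and $T^nx=y$.*

*Proof.* Put $y_0=x$ and $y_n=y$. By continuity, choose $y_1,\dots,y_{n-1}\in[p,x]$ so that $D_f(p,y_j)$ is strictly decreasing in $j$. Choose disjoint balls $U_j$ about $y_j$, for $0\le j<n$, on which $D_f(p,\cdot)>D_f(p,y_{j+1})$. Let $\chi_j:E\to[0,1]$ be Lipschitz, vanish outside $U_j$, and equal $1$ at $y_j$. Define

$$Tz=p+\sum_{j=0}^{n-1}\chi_j(z)(y_{j+1}-p).$$

Then $Tp=p$ and $T^nx=y$. By convexity of $f$, the function $t\mapsto D_f(p,p+tv)$ is nondecreasing on $[0,\infty)$ for each $v$. Therefore $D_f(p,Tz)<D_f(p,z)$ for all $z\ne p$. □

## 3. Main Results

We first relate averagedness to inequalities along finite chains of points.

**Lemma 7.** *Let $\sigma=\sigma(f)>0$. Suppose that, for some $M\ge1$ and $q\ge0$,*

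$$S(z_0,z_m)\le Mm^q\sum_{i=1}^mS(z_{i-1},z_i)\quad\forall m\ge1,\ z_0,\dots,z_m\in E.\tag{14}$$

*Let $K_n$ be generated by Bregman quasiasymptotically nonexpansive mappings. Put $\bar\alpha=\max_i\alpha_i$ and*

$$\kappa=1-\frac{\sigma^2(1-\bar\alpha)}{4M(2N)^q}.\tag{15}$$

*Then the mapping $R$ in (7) satisfies $D_f(p,Rx)\le(1+t_n/\kappa)D_f(p,x)$ for all $x\in C$ and $p\in\mathcal F$. In particular, $\kappa_f(\alpha_1,\dots,\alpha_N)\le\kappa$.*

*Proof.* In the notation of (3), Lemma 3, (9), and (11) give

$$D_f(p,x_i)\le(1+\alpha_iv_{n,i})D_f(p,x_{i-1})-(1-\alpha_i)D_f(w_i,x_{i-1})-D_f(x_i,w_i).$$

Iterate this inequality, use $D_f\ge\sigma S/2$, and apply (14) to $x_0,w_1,x_1,\dots,w_N,x_N$. We obtain

$$D_f(p,K_nx)\le(1+t_n)D_f(p,x)-\delta S(x,K_nx),\qquad\delta=\frac{\sigma(1-\bar\alpha)}{2M(2N)^q}\le1.$$

Since $\kappa=1-\sigma\delta/2$, Bernoulli's inequality gives $\kappa^{-1/\sigma}\le(1-\delta/2)^{-1}\le1+\delta$. Thus $J_\kappa(x,K_nx)\le\delta S(x,K_nx)$ by (12). Substitution in (9) yields $\kappa D_f(p,Rx)\le(\kappa+t_n)D_f(p,x)$. □

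**Lemma 8.** *If $z_0^*,\dots,z_N^*$ lie on a line in $E^*$, then*

$$\big(1-\kappa_f(\alpha_1,\dots,\alpha_N)\big)D_f(z_N,z_0)\le\sum_{i=1}^NJ_{\alpha_i}(z_{i-1},z_i).\tag{16}$$

*Proof.* Since $\dim E\ge2$, the direction of the line annihilates some nonzero $e\in E$. Choose $\ell\in E^*$ with $\langle\ell,e\rangle=1$. For $\eta,L>0$, define $p$ and $x_0,\dots,x_N$ by

$$p=Le,\qquad x_i^*=z_i^*+\frac{c_i}{L}\ell,\qquad c_i=f^*(z_i^*)+\sum_{j=1}^i\big(J_{\alpha_j}(z_{j-1},z_j)+\eta\big).$$

As $L\to\infty$, we have $x_i\to z_i$ and

$$\begin{aligned}D_f(p,x_{i-1})-D_f(p,x_i)&=f^*(x_{i-1}^*)-f^*(x_i^*)+c_i-c_{i-1}\\&\longrightarrow J_{\alpha_i}(z_{i-1},z_i)+\eta.\end{aligned}\tag{17}$$

For large $L$, the left side therefore exceeds $J_{\alpha_i}(x_{i-1},x_i)$. By (9), the point $y_i$ defined by $x_i^*=(1-\alpha_i)x_{i-1}^*+\alpha_iy_i^*$ then satisfies $D_f(p,y_i)<D_f(p,x_{i-1})$.

Let $C$ be a closed ball containing $p$ and all $x_i,y_i$. Lemma 6 supplies mappings $T_i:C\to C$ with $F(T_i)=\{p\}$ and $T_i^nx_{i-1}=y_i$. Hence $K_nx_0=x_N$. For every $\kappa$ that qualifies in Definition 1, (10) and (11) give

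$$(1-\kappa)D_f(x_N,x_0)\le D_f(p,x_0)-D_f(p,x_N).$$

Let $L\to\infty$ using (17), then let $\eta\to0$ and take the infimum of the qualifying $\kappa$. □

We now prove the criterion. The normalisation and compactness argument in Step 3 is borrowed from Caffarelli's work on the Monge–Ampère equation [15].

**Theorem 9.** *Let $f$ be admissible on a reflexive Banach space $E$ with $\dim E\ge2$. For every $N\ge1$ and all $\alpha_1,\dots,\alpha_N\in(0,1)$,*

$$\kappa_f(\alpha_1,\dots,\alpha_N)<1\iff\sigma(f)>0.$$

*If $\sigma=\sigma(f)>0$, Lemma 7 applies with $M=6/\sigma$ and $q=\log_2(6/\sigma)$. If $\sigma(f)=0$, then each $\kappa<1$ fails for an example in which $C$ is a line segment, $T_1$ is Lipschitz with a unique fixed point, and the other $T_i$ are the identity.*

*Proof.* If $\sigma>0$, bisect a chain repeatedly and use (13). This gives (14), because $(6/\sigma)^{\lceil\log_2m\rceil}\le(6/\sigma)m^{\log_2(6/\sigma)}$.

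Conversely, suppose that some $\kappa\in(0,1)$ works for all examples of the stated kind. Write $\alpha=\alpha_1$ and $s=(1-\kappa)/\kappa>0$. We show that $\sigma(f)>0$.

*Step 1: an inequality along lines.* Let $x\ne u$, and let $\Lambda$ be the line through them. By strong coercivity there is $y=u-t(x-u)$, with $t>0$, such that

$$\langle(1-\alpha)x^*+\alpha y^*-u^*,x-u\rangle=0.\tag{18}$$

The function $p\mapsto D_f(p,x)-D_f(p,y)$ is affine. It is nonconstant on $\Lambda$, since $\langle y^*-x^*,x-u\rangle<0$. Let $p_0$ be its zero on $\Lambda$, and take $p\in\Lambda$ where it is positive.

Apply Lemma 6 on the segment $C=\operatorname{co}\{p,x,y\}$, which contains $u$. By (18) and Lemma 3, $K_nx=u$. Using (10) and letting $p\to p_0$, we get

$$J_\kappa(x,u)\le(1-\alpha)D_f(p_0,x)+\alpha D_f(p_0,y)-D_f(p_0,u).$$

By (18), the right side is unchanged if $p_0$ is replaced by any other point of $\Lambda$. Replace it by $u$ and use (11). This gives

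$$\kappa D_f(u,z)\le D_f(u,x)+D_f(u,y),\qquad z^*=u^*+s(u^*-x^*).\tag{19}$$

*Step 2: reduction to the plane.* Let $V\subset E$ be a two-dimensional subspace and let $G=(f|_V)^*$. This function on $V^*\cong\mathbb R^2$ is finite, differentiable, strictly convex, and strongly coercive. We claim that, for all $\xi,\omega,\eta\in V^*$,

$$\begin{aligned}&\langle(1-\alpha)\xi+\alpha\eta-\omega,\nabla G(\xi)-\nabla G(\omega)\rangle<0\\&\quad\Longrightarrow\quad\kappa D_G(\omega+s(\omega-\xi),\omega)\le D_G(\xi,\omega)+D_G(\eta,\omega).\end{aligned}\tag{20}$$

Put $x=\nabla G(\xi)$ and $u=\nabla G(\omega)$, so that $\xi=x^*|_V$ and $\omega=u^*|_V$. Take $y$ and $z$ from Step 1. We have $D_G(\xi,\omega)=D_f(u,x)$. Since $G(z^*|_V)\le f^*(z^*)$, we also have $D_G(\omega+s(\omega-\xi),\omega)\le D_f(u,z)$.

The hypothesis of (20), together with (18), gives $\langle\eta-y^*|_V,y-u\rangle>0$. The convex function $D_G(\cdot,\omega)$ has gradient $y-u$ at $y^*|_V$, so $D_G(\eta,\omega)\ge D_f(u,y)$. Now (19) proves (20).

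Property (20) is preserved by adding an affine function to $G$, by multiplying $G$ by a positive number, and by invertible affine changes of variable.

*Step 3: a limit function.* Suppose that $\sigma(f)=0$. Then there are functions $G_j$ as in Step 2 and points $a_j\ne b_j$ with

$$D_{G_j}(a_j,b_j)/D_{G_j}(b_j,a_j)\to\infty.$$

Normalise so that $G_j\ge0$, $G_j(a_j)=0$, and $G_j(b_j)=1$. By John's ellipsoid theorem, we may also assume that $\{G_j\le1\}$ lies between the discs of radii $1$ and $2$ about the origin. Since $\langle b_j-a_j,\nabla G_j(b_j)\rangle\to\infty$, we have $|\nabla G_j(b_j)|\to\infty$.

Pass to a limit $G$ as in Lemma 4. Then $G\le1$ on the unit disc, $G\ge1$ outside the disc of radius $2$, and $G$ vanishes at a cluster point of $(a_j)$. Thus $G$ is coercive, and $B=\overline{\operatorname{dom}G}$ has nonempty interior.

Moreover, $B\ne\mathbb R^2$. Otherwise $G$ would be finite everywhere, and Lemma 4(ii) would bound the gradients $\nabla G_j$ uniformly on bounded sets.

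*Step 4: a property of $B$.* We claim that, for $x\in\partial G(\xi)$, $u\in\partial G(\omega)$, and $\eta\in B$,

$$\langle(1-\alpha)\xi+\alpha\eta-\omega,x-u\rangle<0\quad\Longrightarrow\quad\omega+s(\omega-\xi)\in B.\tag{21}$$

Since the inequality is strict, we may assume $\eta\in\operatorname{int}B=\operatorname{int}\operatorname{dom}G$. Then $G_j(\eta)$ is bounded. Choose $\xi_j\to\xi$ and $\omega_j\to\omega$ as in Lemma 4(iii). We have

$$0\le G_j(\xi_j)\le G_j(\eta)+\langle\xi_j-\eta,\nabla G_j(\xi_j)\rangle,$$

so $G_j(\xi_j)$ is bounded, and likewise $G_j(\omega_j)$. By (20), $G_j(\omega_j+s(\omega_j-\xi_j))$ is bounded. Lemma 4(i) now gives (21).

Implication (21) also holds when $x$ and $u$ are outer normals to $B$, possibly zero, at points $\xi,\omega\in B$. Indeed, the last assertion of Lemma 4 shows that $\xi_\lambda=(I+\lambda\partial G)^{-1}(\xi+x)\to\xi$. Hence $x_\lambda=\xi+x-\xi_\lambda\to x$, and $x_\lambda/\lambda\in\partial G(\xi_\lambda)$. Define $\omega_\lambda,u_\lambda$ similarly, apply (21) to $x_\lambda/\lambda$ and $u_\lambda/\lambda$, and let $\lambda\downarrow0$.

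*Step 5: contradiction.* Suppose first that $B$ has an extreme point $\omega$. Let $\eta$ be the centre of a disc of radius $r>0$ contained in $B$. Choose $\xi\in\partial B$ with $0<|\xi-\omega|<\alpha r$, a unit outer normal $x$ at $\xi$, and $u=0$. Then

$$\langle(1-\alpha)\xi+\alpha\eta-\omega,x\rangle\le|\xi-\omega|-\alpha r<0.$$

Thus $\omega+s(\omega-\xi)\in B$, contrary to extremality.

Otherwise $B$ is a strip or a half-plane. Let $e$ be the direction of its boundary. By coercivity of $G$ along an interior line, there are $\xi_\pm\in\operatorname{int}B$ and $x_\pm\in\partial G(\xi_\pm)$ with $\pm\langle e,x_\pm\rangle>0$. Choose $\omega\in\operatorname{int}B$ so close to the boundary that both points $\omega+s(\omega-\xi_\pm)$ lie outside $B$, and take $u\in\partial G(\omega)$.

For at least one sign, $\langle e,x_\pm-u\rangle\ne0$. Then $\eta=\omega+te$ violates (21) for a suitable $t\in\mathbb R$. Hence $\sigma(f)>0$. □

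**Corollary 10.** *If $f$ is admissible and $\sigma=\sigma(f)>0$, then $1\le\gamma(f)\le\log_2(6/\sigma)$.*

*Proof.* The upper bound follows from Theorem 9 and (15). For the lower bound, let $z_0^*,\dots,z_N^*$ divide a fixed segment of $E^*$ into $N$ equal parts. Then $\sum_iS(z_{i-1},z_i)=S(z_0,z_N)/N$, so (12) and (16) give $1-\kappa_f(N)=O(1/N)$. □

For separable functions the problem becomes one about plane curves. Put

$$\varrho=3+2\sqrt2=(\sqrt2-1)^{-2}.$$

Let $\varphi:\mathbb R\to\mathbb R$ be differentiable and strictly convex, and let $I$ be the arc of the graph of $\varphi'$ over $[s,t]$. Its bounding rectangle has width $w(I)$, height $h(I)$, and area $a(I)=w(I)h(I)$. We call $a(I)$ the *area of the arc*. The parts of the rectangle below and above $I$ have areas

$$a^-(I)=D_\varphi(t,s),\qquad a^+(I)=D_\varphi(s,t).$$

If $I$ consists of $I'$ followed by $I''$, then

$$\begin{aligned}a^-(I)&=a^-(I')+a^-(I'')+h(I')w(I''),\\a^+(I)&=a^+(I')+a^+(I'')+w(I')h(I'').\end{aligned}\tag{22}$$

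**Theorem 11.** *Let $f$ be admissible and separable, with $\sigma=\sigma(f)>0$. Then (14) holds with $M=2^{15}/\sigma$ and $q=\log_\varrho(2^{15}/\sigma)$. Consequently,*

$$\sigma(f)\le2^{15}\varrho^{-\gamma(f)}.\tag{23}$$

*Proof.* The distance $D_f$ is the sum of the coordinate distances $D_{\varphi_k}$, and $\sigma(\varphi_k)\ge\sigma$ for all $k$. It therefore suffices to prove (14) for one function $\varphi$ whose arcs all satisfy $a^\pm\ge\sigma a/2$. Put $\tau=2^{-15}\sigma$, so that $\tau^{1/q}=1/\varrho$.

We claim that every arc $I$ contains three or six nonoverlapping arcs $I_j$ such that

$$a(I_j)\ge\tau a(I),\qquad\sum_ja(I_j)^{1/q}\ge a(I)^{1/q}.\tag{24}$$

Rescale the coordinates so that $I$ runs from $(0,0)$ to $(1,1)$. After interchanging them if necessary, the point of $I$ with abscissa $1/2$ has ordinate at most $1/2$. Let $P\in I$ have abscissa $x_P=1/3$, and let $Q\in I$ have ordinate $y_Q=2/3$. The arc $PQ$ has width and height at least $1/6$. Hence

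$$a^-(PQ)\ge\sigma/72=12\lambda,\qquad\text{where }\lambda=\sigma/864\ge36\tau.$$

Starting at $P$, cut consecutive arcs of area $\lambda$ from $PQ$. If we obtain six, they satisfy (24), since $6\lambda^{1/q}\ge6/\varrho>1$.

Otherwise $PQ$ is a union of at most six consecutive arcs of area at most $\lambda$. Such an arc, starting at $Z$, contributes at most $\lambda+(x_Q-x_Z)(y_Z-y_P)$ to $a^-(PQ)$. Thus some $Z\in PQ$ satisfies $uv\ge\lambda$, where $u=x_Q-x_Z$ and $v=y_Z-y_P$.

Cut $I$ at the point with ordinate $y_P+v/2$ and at the point with abscissa $x_Z+u/2$. The three resulting arcs have areas

$$a_1\ge v/6,\qquad a_2\ge uv/4,\qquad a_3\ge u/6.$$

Hence $a_2\ge\tau$ and $a_1a_3\ge\tau$. In particular each $a_j\ge\tau$, and

$$a_1^{1/q}+a_2^{1/q}+a_3^{1/q}\ge2\tau^{1/(2q)}+\tau^{1/q}=2(\sqrt2-1)+(\sqrt2-1)^2=1.$$

This proves (24).

Now let $t_0,\dots,t_m\in\mathbb R$ with $t_0\ne t_m$. Let $I$ be the arc between $t_0$ and $t_m$, and let $\mu$ be the largest area of an arc between consecutive terms. We show that $a(I)\le m^q\mu/\tau$, which implies (14).

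We may assume $a(I)>\mu/\tau$. Apply (24) repeatedly to every arc of area greater than $\mu/\tau$. The process ends, because each new arc has at most $1-\tau$ times the area of its parent. It produces $k$ nonoverlapping subarcs of $I$ with areas in $(\mu,\mu/\tau]$, and

$$a(I)^{1/q}\le k(\mu/\tau)^{1/q}.$$

No step of the chain can cross one of these arcs completely. Each therefore has an interior point with abscissa among $t_1,\dots,t_{m-1}$, so $k\le m$. This proves (14). Lemma 7 gives $\gamma(f)\le q$, which is (23). □

We next show that the base $\varrho$ is optimal. The construction adapts the forward–backward–forward pattern of the crooked chains used to build the pseudo-arc [16, 17].

Let $0<\varepsilon\le1/3$ and $r=1-2\varepsilon$. Define

$$\begin{aligned}\Phi_1(x,y)&=(rx,\ \varepsilon y),\\\Phi_2(x,y)&=(1-\varepsilon-\varepsilon x,\ 2\varepsilon-\varepsilon y),\\\Phi_3(x,y)&=(1-\varepsilon+\varepsilon x,\ 2\varepsilon+ry).\end{aligned}\tag{25}$$

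Consider continuous nondecreasing functions on $[0,1]$ that fix $0$ and $1$. Replacing a graph by the union of its three images is a contraction in the uniform norm. So there is such a graph $\Gamma$ with $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$, where $\Gamma_j=\Phi_j\Gamma$.

Call the arcs $\Phi_{j_1}\cdots\Phi_{j_k}\Gamma$ *cells*. Every nondegenerate arc contains a cell, so the function is strictly increasing. The half-turn in $\Phi_2$ interchanges the roles of $a^+$ and $a^-$. The reflection $(x,y)\mapsto(1-y,1-x)$ conjugates $\Phi_1$ to $\Phi_3$ and commutes with $\Phi_2$, so it preserves $\Gamma$.

Define $\theta>0$ by

$$2(r\varepsilon)^\theta+\varepsilon^{2\theta}=1.\tag{26}$$

Let $\nu$ be the nonatomic probability measure on $\Gamma$ that gives each cell $I$ the mass $a(I)^\theta$.

**Lemma 12.** *Every nondegenerate arc $I\subset\Gamma$ satisfies*

$$a^\pm(I)\ge\frac{\varepsilon^2}{6}a(I),\qquad c_\varepsilon^{-1}\nu(I)^{1/\theta}\le a(I)\le c_\varepsilon\nu(I)^{1/\theta},\tag{27}$$

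*where $c_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Put $b=a^-(\Gamma)$. By (22), $b=2r\varepsilon b+\varepsilon^2(1-b)+3\varepsilon^2$. Therefore

$$b=\frac{4\varepsilon^2}{(1-\varepsilon)^2+4\varepsilon^2}\in[4\varepsilon^2,1/2].$$

First let $P$ be a *terminal* arc, that is, one ending at $(1,1)$. We claim that

$$a^+(P)\ge\tfrac16a(P),\qquad a^-(P)\ge\tfrac23\varepsilon^2a(P).\tag{28}$$

After applying a power of $\Phi_3^{-1}$, we may assume $\Gamma_3\subset P\subset\Gamma$. Write $w=w(P)\ge a(P)$. Then

$$a^+(P)\ge r\varepsilon(1-b)+(w-\varepsilon)r\ge w/6.$$

If $w\le2\varepsilon$, then $a^-(P)\ge r\varepsilon b\ge\frac23\varepsilon^2w$. If $w>2\varepsilon$, then $P\supset\Gamma_2\cup\Gamma_3$, so $a^-(P)\ge h(\Gamma_2)w(\Gamma_3)=\varepsilon^2$. This proves (28).

For a general arc $I$, apply the maps $\Phi_j^{-1}$ until $I$ lies in no single $\Gamma_j$. Up to the reflection, two cases remain.

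*Case 1: $I\supset\Gamma_2$.* Here $a^-(I)\ge\varepsilon^2(1-b)\ge\varepsilon^2a(I)/2$. Put $u=w(I\cap\Gamma_1)$ and $v=h(I\cap\Gamma_3)$. Then $a(I)\le4(u+\varepsilon)(v+\varepsilon)$, and (22) gives

$$a^+(I)\ge uv+u\varepsilon+\varepsilon v+\varepsilon^2b\ge b(u+\varepsilon)(v+\varepsilon)\ge\varepsilon^2a(I).$$

*Case 2: $I$ consists of $I'=\Phi_1P$ followed by $I''=\Phi_2Q$, with $P,Q$ terminal.* If $Q\subset P$, then $a(I)\le4a(I')$, and (28) gives $a^\pm(I)\ge\varepsilon^2a(I)/6$.

If $P\subset Q$, then $h(I)\le2h(I'')$ and $w(I)\le w(Q)=w(I'')/\varepsilon$. Since $\Phi_2$ interchanges the two areas, (22) and (28) give

$$a^+(I)\ge w(I')h(I'')+\tfrac23\varepsilon^2a(I'')\ge\tfrac13\varepsilon^2a(I),$$

$$a^-(I)\ge\tfrac16a(I'')\ge\tfrac1{12}\varepsilon\,a(I)\ge\tfrac14\varepsilon^2a(I).$$

This proves the first part of (27).

The ratio $a/\nu^{1/\theta}$ is invariant under the maps $\Phi_j$ and the reflection. For an arc containing $\Gamma_2$ or $\Gamma_3$, both $a$ and $\nu^{1/\theta}$ lie in $[\varepsilon^2,1]$. This proves the second part of (27) in Case 1 and for all terminal arcs. In Case 2, the estimates above show that

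$$a(I')+a(I'')\le a(I)\le(2/\varepsilon)\big(a(I')+a(I'')\big).$$

Since $\nu(I)=\nu(I')+\nu(I'')$, the comparison for $I$ follows from that for $P$ and $Q$. □

**Theorem 13.** *Let $E=\mathbb R^d$ with $d\ge2$, or $E=\ell^2$. For every real $\gamma\ge1$ there is a separable admissible function $f$ on $E$ with*

$$\sigma(f)\ge\varrho^{-\gamma}/35\tag{29}$$

*such that, for every $\alpha\in(0,1)$,*

$$c_1N^{-\gamma}\le1-\kappa_f(N)\le c_2N^{-\gamma}\quad\forall N\ge1,\tag{30}$$

*where $c_1,c_2>0$ depend only on $\gamma$ and $\alpha$.*

*Proof.* Put $\theta=1/(\gamma+1)\le1/2$. The left side of (26) tends to $0$ as $\varepsilon\to0$ and equals $3\cdot9^{-\theta}\ge1$ at $\varepsilon=1/3$. So (26) holds for some $\varepsilon\in(0,1/3]$.

The arcs $\Phi_2^{-k}\Gamma$ increase with $k$. The fixed point of $\Phi_2$ is interior to the unit square, so their union is the graph of an increasing homeomorphism of $\mathbb R$. Let $\varphi$ be a primitive of this homeomorphism, and set

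$$f(x)=\varphi(x_1)+\frac12\sum_{k\ge2}x_k^2.$$

The function $\varphi$ is continuously differentiable, strictly convex, and superlinear. On bounded intervals it is uniformly convex and has a uniformly continuous derivative. Hence $f$ is admissible.

A power of $\Phi_2$ carries any bounded arc of the graph into $\Gamma$. Lemma 12 therefore gives $\sigma(f)\ge\varepsilon^2/6$. By (26), $1\le2\varepsilon^\theta+\varepsilon^{2\theta}$, so $\varepsilon^\theta\ge\sqrt2-1$. Thus $\varepsilon^2\ge\varrho^{-\gamma-1}$, and (29) follows because $6\varrho<35$.

Next take a chain of $m$ steps on the graph and carry it into $\Gamma$ in the same way. Let $I_i$ be the arcs of its steps and $I$ the arc joining its ends. The $I_i$ cover $I$, so (27) and Hölder's inequality give

$$a(I)\le c_\varepsilon\Big(\sum_i\nu(I_i)\Big)^{\gamma+1}\le c_\varepsilon^2m^\gamma\sum_ia(I_i).$$

The quadratic coordinates satisfy (14) with $M=q=1$. Hence $f$ satisfies (14) with $q=\gamma$, and Lemma 7 gives the first inequality in (30).

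For the second, it suffices to consider $N$ so large that $\lambda=\varepsilon^{-2}N^{-\gamma-1}<1$. Starting from $\Gamma$, subdivide every cell of area greater than $\lambda$. This ends with a partition into cells whose areas lie in $(\varepsilon^2\lambda,\lambda]$. Their $\nu$-masses sum to one, so there are at most $(\varepsilon^2\lambda)^{-\theta}=N$ of them.

List the abscissae of their endpoints as $0=t_0\le\dots\le t_N=1$, with repetitions if needed, and put $z_i=t_ie_1$. The points $z_i^*=\varphi'(t_i)e_1$ are collinear, and

$$\sum_{i=1}^NS(z_{i-1},z_i)\le N\lambda=\varepsilon^{-2}N^{-\gamma}.$$

By (12) and (16),

$$(1-\kappa_f(N))D_f(e_1,0)\le\big(\alpha^{-1/\sigma(f)}-1\big)\varepsilon^{-2}N^{-\gamma}.$$

This proves (30). □

**Corollary 14.** *Let $E=\mathbb R^d$ with $d\ge2$, or $E=\ell^2$, and let $0<\sigma\le1$. Let $\gamma_{\rm sep}(\sigma)$ be the supremum of $\gamma(f)$ over separable admissible $f$ on $E$ with $\sigma(f)\ge\sigma$. Then*

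$$\frac{\log(1/\sigma)}{\log(3+2\sqrt2)}-3\le\gamma_{\rm sep}(\sigma)\le\frac{\log(1/\sigma)}{\log(3+2\sqrt2)}+6.\tag{31}$$

*Proof.* The upper bound follows from (23), since $2^{15}<\varrho^6$. Let $\gamma$ be the left side of (31). If $\gamma\ge1$, apply Theorem 13 and use $\varrho^3>35$. Otherwise apply Corollary 10 to $f=\frac12\|\cdot\|_2^2$. □

*Remark 15.* These results compare with earlier work as follows.

1. Lemma 7 and Theorem 9 strengthen estimate (4) of Ali and Harbau whenever $\sigma(f)>0$, including for quasiasymptotically nonexpansive generators. When $\sigma(f)=0$, no fixed $\beta<0$ preserves $D_f(p,y)\le D_f(p,x)$ for all domains and all Bregman quasi nonexpansive generators.

2. That failure is caused by the projections in (3). If they are inactive, $(K_nx)^*$ is a convex combination of $x^*$ and the points $(T_i^nx_{i-1})^*$, with weight $\prod_i(1-\alpha_i)$ on $x^*$. For quasi nonexpansive generators, convexity of $f^*$ then gives the classical constant $1-\prod_i(1-\alpha_i)$. The projections are always inactive in dimension one, so Theorem 9 needs $\dim E\ge2$.

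3. The gap of order $1/N$ from [3, 4] cannot be replaced by a bound of one fixed polynomial degree valid for all $f$ with $\sigma(f)>0$. Theorem 13 shows this already in $\mathbb R^2$, along orbits on which the projections are inactive.

4. Without separability, Corollaries 10 and 14 show that the worst exponent has order $\log(1/\sigma)$ as $\sigma\to0$. Our bounds on its leading coefficient are $1/\log(3+2\sqrt2)$ and $1/\log2$. We have not determined this coefficient for nonseparable functions.
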